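# A characterization of the algebraic transformations that admit exact Newton steps in semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\psi$ be continuously differentiable with $\psi'>0$, and let $J$ be an interval in its domain. We ask when Newton's method can be applied to the symmetric part of the transformed centering equation $\psi(XS/\mu)=\psi(I)$ of semidefinite optimization. We prove that the Newton system is nonsingular for all problems of all orders, at all strictly feasible pairs for which $XS/\mu$ has its spectrum in $J$, if and only if there is $a>0$ with
$$a|\sqrt s-\sqrt t|\le|\psi(s)-\psi(t)|\le a(\sqrt s+\sqrt t),\qquad s,t\in J.$$
The same condition characterizes uniqueness of the associated weighted centers among these pairs. No fixed order forces the condition: the largest factor by which it can be violated, while all such systems of order $n$ stay nonsingular, is $1+\Theta(1/\log^2n)$ as $n\to\infty$. For $\psi(t)=t^{q/2}$ with $q\ge1$, we find the exact admissible intervals in every order $n\ge3$. We also show that full exact Newton steps from a well-centered point need $\mathscr O(q\sqrt n\log\frac{n\mu^0}{\epsilon})$ iterations.

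**Keywords** Semidefinite optimization · Interior-point methods · Algebraic equivalent transformation · Newton direction · Triangular truncation

**Mathematics Subject Classification** 90C22 · 90C51 · 15A60

## 1 Introduction

Darvay [4] obtained new search directions for linear optimization (LO) by applying Newton's method to the equation $\psi(xs/\mu)=\psi(e)$ with $\psi(t)=\sqrt t$. Kheirfam and Nasrollahi [9] replaced the square root by $t^{q/2}$. Wang and Bai [20] carried Darvay's direction over to semidefinite optimization (SDO), and Guerra [7] treated a related family. Recently, Touil [18] studied $\psi(t)=t^{q/2}$ for SDO and gave the iteration bound $\mathscr O(q^3\sqrt n\log\frac n\epsilon)$.

In LO, every $\psi$ with $\psi'>0$ gives a nonsingular Newton system. The SDO directions of [18,20] come from the rule $h(A+B)\approx h(A)+h'(A)B$, which requires $AB=BA$, followed by Nesterov–Todd (NT) symmetrization. These directions always exist, but the equation that they linearize changes with the iterate (see Remark 2.2). This suggests a question that does not seem to have been asked. *For which $\psi$ can Newton's method be applied to the fixed equation*
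$$\tfrac12\left[\psi(XS/\mu)+\psi(SX/\mu)\right]=\psi(1)I\ ?\tag{1.1}$$

The closest earlier work concerns the single function $\psi(t)=t$, for which (1.1) gives the Alizadeh–Haeberly–Overton (AHO) direction [1]. Todd, Toh and Tütüncü [17] showed that this direction can fail to exist. Shida, Shindoh and Kojima [16] proved existence when $XS+SX\succeq0$. Monteiro and Zanjácomo [14] proved it when $\|X^{1/2}SX^{1/2}-\nu I\|_2\le\nu/2$ for some $\nu>0$. Tunçel and Wolkowicz [19] strengthened both conditions. Weighted centers have been studied for the AHO map and for other maps in [3,13,15].

In this paper, we answer the question for every $\psi$ and every spectral interval $J$. The Newton system is nonsingular for all problems of all orders, whenever the spectrum of $XS/\mu$ lies in $J$, exactly when there is $a>0$ such that
$$a|\sqrt s-\sqrt t|\le|\psi(s)-\psi(t)|\le a(\sqrt s+\sqrt t)\qquad\text{for all }s,t\in J\tag{1.2}$$
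(Theorem 4.5). Thus $\sqrt s$, $\sqrt t$ and $|\psi(s)-\psi(t)|/a$ must be the sides of a possibly degenerate triangle, and Darvay's function is the standard against which every transformation is measured.

Necessity is the harder part. As in Löwner's theory of monotone matrix functions [11], no fixed order suffices. We prove that the largest violation of (1.2) that order $n$ permits is a factor $1+\Theta(1/\log^2n)$ (Theorem 4.7). The logarithm comes from the classical theory of triangular truncation [5,8,10].

Section 2 defines the exact Newton direction, and Sect. 3 states the corresponding algorithm. Section 4 contains the two main theorems. In Sect. 5 we specialize to $\psi(t)=t^{q/2}$ and bound the number of iterations. Section 6 concludes.

### 1.1 Notations and terminology

We write $\mathbb S^n$ for the real symmetric matrices of order $n$, with $\langle A,B\rangle=\operatorname{tr}(AB)$, and put $\operatorname{sym}A=(A+A^T)/2$. The entrywise product is $A\circ B$. The Frobenius, spectral and trace norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_1$. Recall that $\|AB\|_1\le\|A\|_F\|B\|_F$. If $M=G\operatorname{diag}(\lambda_i)G^{-1}$, then $\psi(M)=G\operatorname{diag}(\psi(\lambda_i))G^{-1}$. All constants implied by $\mathscr O$, $\Omega$ and $\Theta$ are absolute.

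## 2 The SDO problem and preliminaries

### 2.1 The central path

Consider the problems of order $n$
$$(P)\ \ \min\{\langle C,X\rangle:\mathscr AX=b,\ X\succeq0\},\qquad(D)\ \ \max\{b^Ty:\mathscr A^*y+S=C,\ S\succeq0\},$$
where $\mathscr AX=(\langle A_i,X\rangle)_{i=1}^m$. We assume that the $A_i\in\mathbb S^n$ are linearly independent and that there is a *strictly feasible pair*, that is, a feasible $(X,S)$ with $X,S\succ0$. Any two feasible pairs satisfy
$$\langle X-\tilde X,S-\tilde S\rangle=0.\tag{2.1}$$
The central path consists of the strictly feasible pairs with $XS=\mu I$, $\mu>0$.

Throughout, $J\subset(0,\infty)$ is an interval with more than one point. The function $\psi$ is continuously differentiable, with $\psi'>0$, on an open interval containing $J$. For fixed $\mu>0$, put
$$\Psi(X,S)=\operatorname{sym}\psi(XS/\mu).$$
Let $\mathscr N(J,\mu)$ be the set of strictly feasible pairs for which all eigenvalues of $XS/\mu$ lie in $J$. A solution of $\Psi(X,S)=M$ is called a *weighted center* with weight $M$.

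If $1\in J$, then (1.1) is equivalent to $XS=\mu I$ on $\mathscr N(J,\mu)$. Indeed, (1.1) says that $\psi(XS/\mu)-\psi(1)I$ is skew-symmetric, and a skew-symmetric matrix with real spectrum is zero.

### 2.2 The exact Newton direction

The Newton system of (1.1) is
$$\mathscr A\Delta X=0,\qquad\mathscr A^*\Delta y+\Delta S=0,\qquad\Psi'(X,S)[\Delta X,\Delta S]=\psi(1)I-\Psi(X,S).\tag{2.2}$$
We use the NT scaling only as a system of coordinates. There are a nonsingular $G$ and $V=\operatorname{diag}(v_1,\dots,v_n)\succ0$ such that
$$X=\sqrt\mu\,GVG^T,\qquad S=\sqrt\mu\,G^{-T}VG^{-1},\tag{2.3}$$
so $XS/\mu=GV^2G^{-1}$. Define $U,W\in\mathbb S^n$ by
$$\Delta X=\sqrt\mu\,G(U-W)G^T,\qquad\Delta S=\sqrt\mu\,G^{-T}(U+W)G^{-1}.\tag{2.4}$$
Then
$$\langle\Delta X,\Delta S\rangle=\mu\left(\|U\|_F^2-\|W\|_F^2\right).\tag{2.5}$$
On $\sqrt J=\{\sqrt t:t\in J\}$, let
$$\varphi(v)=\psi(v^2),\qquad c(u,v)=\frac{\varphi(u)-\varphi(v)}{u-v},\qquad d(u,v)=\frac{\varphi(u)-\varphi(v)}{u+v},$$
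with $c(v,v)=\varphi'(v)$. We also write $c$ and $d$ for the matrices with entries $c_{ij}=c(v_i,v_j)$ and $d_{ij}=d(v_i,v_j)$. The first is symmetric, the second is skew-symmetric, and $|d_{ij}|<c_{ij}$.

**Lemma 2.1** *The map $\Psi$ is continuously differentiable, and*
$$\Psi'(X,S)[\Delta X,\Delta S]=\operatorname{sym}\left(G\,(c\circ U+d\circ W)\,G^{-1}\right).$$

*Proof* By the Daleckii–Krein theorem [2, Theorem V.3.3], $M\mapsto\psi(M)$ is continuously differentiable on symmetric matrices with spectrum in the domain of $\psi$. In an eigenbasis of $M$, its derivative is entrywise multiplication by the divided differences $\psi[\lambda_i,\lambda_j]$. Since
$$\psi(XS/\mu)=X^{1/2}\,\psi(X^{1/2}SX^{1/2}/\mu)\,X^{-1/2},$$
this map is continuously differentiable too, and its derivative depends on $\psi$ only through the numbers $\psi(v_i^2)$ and $\psi'(v_i^2)$. By Hermite interpolation, we may take $\psi$ to be a polynomial.

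The derivative of $XS/\mu$ is $GBG^{-1}$, where $B_{ij}=(v_i+v_j)U_{ij}+(v_i-v_j)W_{ij}$. By the product rule, applying $\psi$ multiplies $B_{ij}$ by $\psi[v_i^2,v_j^2]=c_{ij}/(v_i+v_j)$. □

**Remark 2.2** Freeze $G$ at the current iterate and linearize $\operatorname{sym}(G^{-1}\psi(XS/\mu)G)=\psi(1)I$ instead. The term $d\circ W$ then disappears, leaving $c\circ U=\varphi(1)I-\varphi(V)$. For $\psi(t)=t^{q/2}$, this is $2U=\frac2q(V^{1-q}-V)$, the direction of [18].

**Definition 2.3** The function $\psi$ is *$n$-regular on $J$* if the homogeneous system associated with (2.2) has only the zero solution, for every problem of order $n$, every $\mu>0$ and every $(X,S)\in\mathscr N(J,\mu)$. We put
$$\beta(\psi,J)=\frac{\sup\{d(u,v):u,v\in\sqrt J\}}{\inf\{\varphi'(w):w\in\sqrt J\}}\in(0,\infty].$$

Condition (1.2) says that $\sup d\le a\le\inf\varphi'$. Hence it holds for some $a>0$ exactly when $\beta(\psi,J)\le1$. In general, $\beta(\psi,J)$ is the factor by which (1.2) is violated.

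## 3 The full-Newton step algorithm

For $\psi(t)=t^{q/2}$ with real $q\ge1$, we measure proximity by $\delta(X,S;\mu)=\|I-V\|_F$. Algorithm 1 is the method of [18] with the exact direction and with different parameters. It is analyzed in Sect. 5.

> **Algorithm 1**
>
> **Require:** $\epsilon>0$, $\theta=\frac1{20q\sqrt n}$, $\tau=\frac1{10q}$, a strictly feasible $(X^0,y^0,S^0)$, and $\mu^0>0$ with $\delta(X^0,S^0;\mu^0)\le\tau$.
>
> Set $(X,y,S,\mu):=(X^0,y^0,S^0,\mu^0)$. While $\langle X,S\rangle>\epsilon$:
>
> 1. solve (2.2);
> 2. set $(X,y,S):=(X,y,S)+(\Delta X,\Delta y,\Delta S)$;
> 3. set $\mu:=(1-\theta)\mu$.

## 4 Analysis of the Newton system

### 4.1 Elimination of the problem data

A *witness of order $n$* consists of numbers $v_1,\dots,v_n\in\sqrt J$ and a nonzero real matrix $Z=H+K$, with $H$ symmetric and $K$ skew-symmetric, such that:

- $Z$ is similar to a real skew-symmetric matrix;
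- $K_{ij}=0$ whenever $v_i=v_j$;
- the following inequality holds:
$$\sum_{i,j}\frac{H_{ij}^2}{c_{ij}^2}\ \ge\sum_{v_i\ne v_j}\frac{K_{ij}^2}{d_{ij}^2}.\tag{4.1}$$

The witness is *strict* if (4.1) is strict. The first requirement implies
$$\|H\|_F^2-\|K\|_F^2=\operatorname{tr}Z^2<0.\tag{4.2}$$
Monteiro [12] used this comparison of symmetric and skew-symmetric parts in his analysis of the Monteiro–Zhang directions.

**Lemma 4.1** *The function $\psi$ is $n$-regular on $J$ if and only if there is no witness of order $n$. In particular, $(n+1)$-regularity implies $n$-regularity.*

*Proof* A nonzero solution of the homogeneous system has $(\Delta X,\Delta S)\neq0$ and $\langle\Delta X,\Delta S\rangle=0$. So $\|U\|_F=\|W\|_F>0$ by (2.5). By Lemma 2.1, $Z=c\circ U+d\circ W$ is a witness.

Conversely, take a witness and choose a real $G$ for which $GZG^{-1}$ is skew-symmetric. Put $U_{ij}=H_{ij}/c_{ij}$, and put $W_{ij}=K_{ij}/d_{ij}$ when $v_i\ne v_j$. Let the other entries of $W$ vanish, except for $W_{11}$. By (4.1), $W_{11}$ can be chosen so that $\|W\|_F=\|U\|_F$. Define $X,S,\Delta X,\Delta S$ by (2.3) and (2.4) with $\mu=1$. Then
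$$\Psi'(X,S)[\Delta X,\Delta S]=0,\qquad\langle\Delta X,\Delta S\rangle=0.$$
Moreover $\Delta S\ne0$, because $W=-U$ would give $\|K\|_F\le\|H\|_F$, contrary to (4.2). For the problem with $m=1$, $A_1=\Delta S$, $b=\langle A_1,X\rangle$ and $C=S$, the triple $(\Delta X,-1,\Delta S)$ solves the homogeneous system.

The last assertion follows by bordering $Z$ with zeros. □

### 4.2 Sufficiency of the triangle condition

**Lemma 4.2** *If (1.2) holds, then $\psi$ is $n$-regular on $J$ for every $n$, and $\Psi$ is injective on $\mathscr N(J,\mu)$ for every problem and every $\mu>0$.*

*Proof* Scale $\psi$ so that $a=1$. Then $|d_{ij}|\le1\le c_{ij}$, so (4.1) implies $\|H\|_F\ge\|K\|_F$. By (4.2), no witness exists.

Now take $(X,S)$ and $(\tilde X,\tilde S)$ in $\mathscr N(J,\mu)$, with coordinates $(G,V)$ and $(\tilde G,\tilde V)$. Put
$$R=G^{-1}\tilde G,\qquad Q=R^{-T},\qquad Y=\psi(XS/\mu)-\psi(\tilde X\tilde S/\mu).$$
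All row and column sums of $R\circ Q$ equal $1$. Expanding the traces therefore gives
$$\operatorname{tr}Y^2=\sum_{i,j}\left(\varphi(v_i)-\varphi(\tilde v_j)\right)^2R_{ij}Q_{ij},$$
$$\frac1\mu\langle X-\tilde X,S-\tilde S\rangle=\sum_{i,j}\left[(v_i^2+\tilde v_j^2)R_{ij}Q_{ij}-v_i\tilde v_j(R_{ij}^2+Q_{ij}^2)\right].$$
The second expression vanishes by (2.1). Subtracting it from the first, we obtain
$$\operatorname{tr}Y^2=\sum_{i,j}v_i\tilde v_j\left(R_{ij}^2+Q_{ij}^2-2\gamma_{ij}R_{ij}Q_{ij}\right),\qquad\gamma_{ij}=\frac{v_i^2+\tilde v_j^2-(\varphi(v_i)-\varphi(\tilde v_j))^2}{2v_i\tilde v_j}.$$
By (1.2), $|\gamma_{ij}|\le1$, and hence $\operatorname{tr}Y^2\ge0$.

If the two pairs have the same image under $\Psi$, then $Y$ is skew-symmetric, so $Y=0$. Since $\psi$ is injective, $XS=\tilde X\tilde S$. Thus $S-\tilde S=-\tilde X^{-1}(X-\tilde X)S$, and (2.1) becomes $\|\tilde X^{-1/2}(X-\tilde X)S^{1/2}\|_F^2=0$. The pairs coincide. □

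### 4.3 Necessity of the triangle condition

When (1.2) fails, the infimum of $\varphi'$ and the supremum of $d$ may occur in different parts of $\sqrt J$. We then need a witness whose parts $H$ and $K$ have nearly equal norms and act on nearly orthogonal subspaces. We obtain it as a kind of square root of the matrix $N$ below. The proof uses the standard comparison of Toeplitz and circulant matrices [6].

**Lemma 4.3** *There are absolute constants $L_0,c_0>0$ with the following property. For $L\ge L_0$ and $k=2\lceil e^{4L}\rceil$, there is a complex matrix $N=\operatorname{diag}(\zeta_1,\dots,\zeta_k)+E$ with $k$ distinct negative real eigenvalues, such that $\zeta_j\ge0$ for $j\le k/2$ and*
$$\sum_{j\le k/2}\zeta_j=1,\qquad\sum_{j>k/2}|\zeta_j|\le1+\frac{c_0}{L^2},\qquad\|E\|_1\le\frac{c_0}{L^2}.$$

*Proof* Let $r=1-e^{-L}$ and define
$$g(s)=e^ss^2(L-s)^2,\qquad F(z)=g\left(\frac{\mathrm i\pi}2-\log(1-rz)\right)=\sum_{p\ge0}F_pz^p,\qquad|z|<\frac1r,$$
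with the principal logarithm.

*Step 1: values on the unit circle.* For $|z|=1$, write $-\log(1-rz)=x+\mathrm i\xi$. Then $-\log2\le x\le L$ and $|\xi|<\pi/2$, and $\xi$ has the sign of $\operatorname{Im}z$. If $\operatorname{Im}z>0$, then
$$|F(z)|\le e^x(x^2+\pi^2)\left((L-x)^2+\pi^2\right)=g(x)+\mathscr O(L^2e^x).\tag{4.3}$$
If $\operatorname{Im}z<0$, then $F(z)=g(x+\mathrm i\vartheta)$ with $\vartheta=\pi/2-|\xi|$. The identity $2\operatorname{Re}(1-rz)=|1-rz|^2+1-r^2$ gives
$$\frac2\pi\vartheta\le\sin\vartheta=\cos\xi\le\frac12e^{-x}+e^{-(L-x)}.$$
On the segment from $x$ to $x+\mathrm i\vartheta$, we have $|g'|\le3e^x(2+|x|)^2(2+L-x)^2$. Both $e^{-x}(2+|x|)^2$ and $e^{-(L-x)}(2+L-x)^2$ are $\mathscr O(1)$. Therefore
$$|F(z)-g(x)|=\mathscr O(L^2e^x)\qquad(\operatorname{Im}z<0).\tag{4.4}$$

*Step 2: sums over the roots of $z^k=-1$.* These roots are $z_j=e^{-\mathrm it_j}$ and $z_{k/2+j}=\overline{z_j}$, where $t_j=(2j-1)\pi/k$ and $1\le j\le k/2$. Conjugate roots have the same value $x_j$ of $x$, and
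$$e^{-x_j}=\left((1-r)^2+4r\sin^2(t_j/2)\right)^{1/2}=\Theta(e^{-L}+t_j).$$
Hence $\sum_je^{x_j}=\mathscr O(kL)$. For large $L$, the indices with $e^{-2L/3}\le t_j\le e^{-L/3}$ contribute $\Omega(kL)$ to this sum and satisfy $L/4\le x_j\le3L/4$. Thus
$$\Sigma:=\sum_{j\le k/2}g(x_j)=\Omega(kL^5).$$
Put $\zeta_j=g(x_j)\ge 0$ for $j\le k/2$ and $\zeta_j=F(z_j)$ for $j>k/2$. By (4.3) and (4.4),
$$\sum_{j>k/2}|\zeta_j|\le\Sigma+\mathscr O(kL^3),\qquad\sum_{j=1}^k|F(z_j)-\zeta_j|=\mathscr O(kL^3).\tag{4.5}$$

*Step 3: the matrix.* Let $T$ be the nilpotent upper shift of order $k$, and let $\hat T=T-e_ke_1^T$. The matrix $\hat T$ is unitary with eigenvalues $z_1,\dots,z_k$. Telescoping gives $\|\hat T^p-T^p\|_1\le p$.

On the circle $|z|=1+e^{-L}/2$, we have $e^{-L}/2\le|1-rz|\le2$, and so $|F(z)|=\mathscr O(L^4e^L)$. By Cauchy's estimates,
$$\|F(\hat T)-F(T)\|_1\le\sum_pp|F_p|=\mathscr O(L^4e^{3L})=\mathscr O(k).$$
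The matrix
$$N=F(T)-F(0)I-\operatorname{diag}(1/k,2/k,\dots,1)$$
is upper triangular with distinct negative diagonal entries. Since $|F(0)|=\mathscr O(L^2)$, we get $\|N-F(\hat T)\|_1=\mathscr O(kL^2)$. In an orthonormal eigenbasis of $\hat T$, (4.5) then gives $N=\operatorname{diag}(\zeta_j)+E$ with $\|E\|_1=\mathscr O(kL^3)$. Dividing by $\Sigma$ proves the lemma. □

**Lemma 4.4** *Let $L\ge L_0$ and $\eta=c_0/L^2$. If $\beta(\psi,J)^{-2}<1-82\eta$, then there is a strict witness of order $12\lceil e^{4L}\rceil$ with all $v_i$ in the interior of $\sqrt J$.*

*Proof* By continuity, the hypothesis also holds for some compact interval inside the interior of $J$. We replace $J$ by that interval. After scaling $\psi$, there are $w$ and $v<u$ in $\sqrt J$ with
$$\varphi'(w)=\min\varphi'=1,\qquad d(u,v)=\beta:=\beta(\psi,J)>1.$$

We first choose an auxiliary point. Let $h=\varphi(u)-\varphi(v)=\beta(u+v)\ge u$. Consider the two points of $[v,u]$ at which $\varphi$ equals $\varphi(v)$ and $\varphi(v)+h/2$. One of them, say $w_0$, satisfies $|\varphi(s)-\varphi(w_0)|\ge h/4$ for both $s=w$ and $s=u$. For these $s$,
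$$s+w_0\le|s-w_0|+2u\le|\varphi(s)-\varphi(w_0)|+2h\le9|\varphi(s)-\varphi(w_0)|.$$
Consequently,
$$|d(w,w_0)|\ge\tfrac19,\qquad|d(u,w_0)|\ge\tfrac19.\tag{4.6}$$

Take $N$ from Lemma 4.3 and put $D=\operatorname{diag}(\sqrt{\zeta_j})$. A singular value decomposition gives $E=E_1E_2$ with $E_1,E_2\in\mathbb C^{k\times k}$ and $\|E_1\|_F^2=\|E_2\|_F^2=\|E\|_1\le\eta$. Define
$$Z_{\mathbb C}=\begin{pmatrix}0&D&E_1\\D&0&0\\E_2&0&0\end{pmatrix}=\begin{pmatrix}0&B_1\\B_2&0\end{pmatrix},\qquad B_1=(D\ \ E_1),\quad B_2=\begin{pmatrix}D\\E_2\end{pmatrix}.$$
Then $B_1B_2=N$. If $\chi$ is the characteristic polynomial of $N$, then $B_1\chi(B_2B_1)=\chi(N)B_1=0$ and $B_2\chi(B_1B_2)=0$. Hence $Z_{\mathbb C}$ is annihilated by $t\chi(t^2)$. This is a real polynomial with simple roots, all on the imaginary axis.

Replace each entry $\alpha+\mathrm i\gamma$ of $Z_{\mathbb C}$ by the block $\left(\begin{smallmatrix}\alpha&-\gamma\\\gamma&\alpha\end{smallmatrix}\right)$. The resulting real matrix $Z=H+K$ has order $6k$ and is annihilated by the same polynomial. Its real Jordan form is therefore skew-symmetric.

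We assign numbers to the three groups of $k$ indices of $Z_{\mathbb C}$ as follows. The two indices of $Z$ that arise from an index of $Z_{\mathbb C}$ inherit its number.

| | first group | second group | third group |
|---|---|---|---|
| $j\le k/2$ | $w$ | $w$ | $w_0$ |
| $j>k/2$ | $u$ | $v$ | $w_0$ |

There are three kinds of contributions to $H$ and $K$.

- The entries $\sqrt{\zeta_j}$ with $j\le k/2$ are real, so they contribute only to $H$. They join $w$ to $w$, and they add exactly $4$ to the left side of (4.1).
- The entries $\sqrt{\zeta_j}$ with $j>k/2$ join $u$ to $v$. They add at most $4(1+\eta)/\beta^2$ to the right side.
- The entries of $E_1$ and $E_2$ join $w$ or $u$ to $w_0$. By (4.6), they add at most $81\cdot4\eta$ to the right side.

In particular, $K_{ij}=0$ whenever $v_i=v_j$. The right side of (4.1) is at most $4(\beta^{-2}+82\eta)<4$, so the witness is strict. □

**Theorem 4.5** *Let $\psi$ be continuously differentiable with $\psi'>0$ on an open interval containing $J$. The following are equivalent.*

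1. *The function $\psi$ is $n$-regular on $J$ for every $n$.*
2. *For every problem of every order and every $\mu>0$, each weight has at most one weighted center in $\mathscr N(J,\mu)$.*
3. *Condition (1.2) holds for some $a>0$.*

*Proof* By Lemma 4.2, the third statement implies the other two. Suppose that it fails, so that $\beta(\psi,J)>1$. For large $L$, Lemma 4.4 provides a strict witness. By Lemma 4.1, the first statement fails.

To refute the second, repeat the construction in the proof of Lemma 4.1 with $W_{11}=0$. It gives
$$\Psi'(X,S)[\Delta X,\Delta S]=0,\qquad\langle\Delta X,\Delta S\rangle>0.$$
The map $M\mapsto\operatorname{sym}(GMG^{-1})$ is injective on $\mathbb S^n$, because a symmetric matrix similar to a skew-symmetric one is zero. It is therefore onto $\mathbb S^n$, and by Lemma 2.1 so is $\Psi'(X,S)$.

By the implicit function theorem, the level set of $\Psi$ through $(X,S)$ in $\mathbb S^n\times\mathbb S^n$ contains a curve with tangent $(\Delta X,\Delta S)$. A nearby point $(\tilde X,\tilde S)$ of this curve is a positive definite pair, the spectrum of $\tilde X\tilde S$ lies in $J$, and $f(1)>0$, where
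$$f(t)=\langle t\tilde X-X,\ t^{-1}\tilde S-S\rangle.$$
Since $f(t)\to-\infty$ as $t\to\infty$, we have $f(t_0)=0$ for some $t_0>1$. The pair $(X_1,S_1)=(t_0\tilde X,t_0^{-1}\tilde S)$ lies on the same level set. It differs from $(X,S)$, since otherwise $f(1)=(t_0^{-1}-1)(t_0-1)\langle X,S\rangle<0$.

Let $A_1=S_1-S$ if this matrix is nonzero. Otherwise, let $A_1$ be any nonzero symmetric matrix orthogonal to $X_1-X$. Both pairs are strictly feasible for the problem with $m=1$, $b=\langle A_1,X\rangle$ and $C=S$, and they have the same weight. □

### 4.4 The sharp dependence on the order

We now show that the large order in Lemma 4.4 is needed. For $0<\rho\le1/400$, consider
$$\psi_\rho(t)=\sqrt t+(4+8\rho)(\sqrt t-1)^3,\qquad J_0=\left[\tfrac14,\tfrac94\right].$$

**Lemma 4.6** *We have $\beta(\psi_\rho,J_0)=1+\rho$. If $n\ge2$ and $\rho\le(20\lceil\log_2n\rceil)^{-2}$, then $\psi_\rho$ is $n$-regular on $J_0$.*

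*Proof* Put $\lambda=4+8\rho$, so that $\varphi(v)=v+\lambda(v-1)^3$ on $[\frac12,\frac32]$ and $\min\varphi'=1$. The function $\varphi(u)-(1+\rho)u$ is negative on $[\frac12,1]$ and convex on $[1,\frac32]$. Its maximum is therefore $(1-\rho)/2$, at $u=\frac32$. This equals the minimum of $\varphi(v)+(1+\rho)v$, attained at $v=\frac12$. Hence $\max d=1+\rho$.

Call $v$ *inner* if $|v-1|\le\frac14$. If at least one of $u,v$ is not inner, then
$$c(u,v)=1+\lambda\left[(u-1)^2+(u-1)(v-1)+(v-1)^2\right]\ge1+4\cdot\tfrac34\cdot\tfrac1{16},$$
so $c(u,v)^{-2}\le\frac34$. If $u>v$ and at least one of them is inner, then
$$\varphi(u)-\varphi(v)\le u-v+\tfrac9{64}\lambda\le u-v+0.6\le\tfrac45(u+v),$$
so $d(u,v)^{-2}\ge\frac54$.

Suppose that a witness of order $n$ exists, and normalize it by $\|K\|_F=1$. Let $\Pi$ be the coordinate projection onto the indices with $v_i$ inner. Put
$$\Pi'=I-\Pi,\qquad H_1=H-\Pi H\Pi,\qquad K_1=K-\Pi'K\Pi'.$$
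The bounds above, (4.1) and $(1+\rho)^{-2}\ge1-2\rho$ give
$$\|H\|_F^2-\tfrac14\|H_1\|_F^2\ge1-2\rho+\tfrac14\|K_1\|_F^2.$$
Since $\|H\|_F<1$ by (4.2), it follows that
$$-\operatorname{tr}Z^2\le2\rho,\qquad\|H_1\|_F^2+\|K_1\|_F^2\le8\rho.\tag{4.7}$$

The symmetric part of $Z^2$ is $H^2+K^2$, so
$$\|Z^2\|_1\ge-\operatorname{tr}(\Pi'Z^2)=\|K\Pi'\|_F^2-\|H\Pi'\|_F^2\ge1-8\rho.\tag{4.8}$$
Its skew-symmetric part is $HK+KH$. From $HK=H_1K+\Pi H\Pi K_1$ and (4.7), we get
$$\|HK+KH\|_1\le2\left(\|H_1\|_F+\|K_1\|_F\right)\le8\sqrt\rho.\tag{4.9}$$

We next recall the classical bound $\|\operatorname{up}(M)\|_1\le\lceil\log_2n\rceil\|M\|_1$ for the strictly upper triangular part of $M$ (cf. [10]). To see it, number the indices from $0$ and group the pairs $i<j$ by the highest binary digit in which they differ. Each group contributes a matrix $\sum_lP_lMP_l'$, where $(P_l)$ and $(P_l')$ are two families of disjoint coordinate projections. This matrix is the average of $(\sum_l\sigma_lP_l)M(\sum_l\sigma_lP'_l)$ over all signs $\sigma_l=\pm1$, so its trace norm is at most $\|M\|_1$.

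The eigenvalues of $Z^2$ are real and nonpositive. Hence $Z^2$ is upper triangular in a suitable real orthonormal basis. Its diagonal part has trace norm at most $2\rho$ by (4.7). Its strictly upper part is twice that of its skew-symmetric part. By (4.9),
$$\|Z^2\|_1\le2\rho+16\sqrt\rho\,\lceil\log_2n\rceil\le0.805.$$
This contradicts (4.8), since $1-8\rho\ge0.98$. □

**Theorem 4.7** *Let $\beta_n$ be the supremum of $\beta(\psi,J)$ over all $(\psi,J)$ such that $\psi$ is $n$-regular on $J$. There are absolute constants $c_1,n_0$ such that*
$$1+\frac1{400\lceil\log_2n\rceil^2}\le\beta_n\le1+\frac{c_1}{\log^2n}\qquad\text{for all }n\ge n_0.$$
*Moreover, as $\rho\to0$, the least order in which $\psi_\rho$ is not regular on $J_0$ is $\exp(\Theta(\rho^{-1/2}))$.*

*Proof* The lower bound is Lemma 4.6. For large $n$, the number $L=\frac15\log n$ satisfies $L\ge L_0$, $82c_0/L^2\le\frac12$ and $12\lceil e^{4L}\rceil\le n$. By Lemmas 4.1 and 4.4, $n$-regularity then implies $\beta(\psi,J)^{-2}\ge1-82c_0/L^2$. This gives the upper bound. The last assertion follows from the upper bound and Lemma 4.6. □

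## 5 Application to the transformations $t^{q/2}$

### 5.1 Exact regions of regularity

For many familiar transformations, order three already decides the question.

**Lemma 5.1** *If $\psi$ is $3$-regular on $J$, then $|d(u,v)|\le\varphi'(u)$ for all $u,v\in\sqrt J$.*

*Proof* Suppose that $\gamma=|d(u,v)|/\varphi'(u)>1$. Take
$$(v_1,v_2,v_3)=(u,u,v),\qquad Z=\begin{pmatrix}0&1&0\\1&0&\gamma\\0&-\gamma&0\end{pmatrix}.$$
The eigenvalues of $Z$ are $0$ and $\pm\mathrm i\sqrt{\gamma^2-1}$, and (4.1) holds with equality. So this is a witness. □

**Corollary 5.2** *Let $J=[\alpha,\omega]$. Then $\psi$ is regular on $J$ in every order if and only if*
$$\psi(\omega)-\psi(\alpha)\le2(\sqrt\alpha+\sqrt\omega)\min_{t\in J}\sqrt t\,\psi'(t).\tag{5.1}$$
*If the minimum is attained at an endpoint, then (5.1) is equivalent to $n$-regularity for each fixed $n\ge3$.*

*Proof* With $a=\min\varphi'$, the condition $\beta\le1$ reads $\varphi(u)-au\le\varphi(v)+av$ for all $u,v$. Both sides are nondecreasing, so it suffices to test $u=\sqrt\omega$ and $v=\sqrt\alpha$. This gives (5.1). Now apply Theorem 4.5 and Lemmas 4.1 and 5.1. □

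**Corollary 5.3** *Let $n\ge3$.*

1. *For $q>1$, the function $t^{q/2}$ is $n$-regular on $[\alpha,\omega]$ if and only if $\omega/\alpha\le\kappa_q^2$, where $\kappa_q$ is the unique root greater than $1$ of $\kappa^q=q\kappa+q+1$.*
2. *A function $\psi$ is $n$-regular on $(0,\infty)$ if and only if $\psi(t)=a\sqrt t+a_0$ with $a>0$ and $a_0\in\mathbb R$.*

*Proof* For the first item, the minimum in (5.1) is attained at $\alpha$. With $\kappa=\sqrt{\omega/\alpha}$, (5.1) becomes $\kappa^q-1\le q(\kappa+1)$.

For the second, the stated functions satisfy (1.2). Conversely, Lemma 5.1 gives $|\varphi(u)-\varphi(v)|\le(u+v)\varphi'(u)$ for all $u,v>0$. Letting $v\to0$ shows that $\varphi(0+)$ is finite. Subtract this constant. Then $\varphi(u)\le u\varphi'(u)$, so $\varphi(u)/u$ is nondecreasing, with a limit $a\in(0,\infty]$ at infinity. Letting $v\to\infty$ gives $a\le\varphi'(u)$ for all $u$. Thus $au\le\varphi(u)\le au$. □

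**Table 1** Largest admissible ratio $\omega/\alpha$, rounded, for the exponents tested in [18]

| $q$ | 1 | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|---|
| ratio | $\infty$ | 9 | 4.82 | 3.54 | 2.92 | 2.55 | 1.90 |

### 5.2 Analysis of the algorithm

**Lemma 5.4** *Let $\psi(t)=t^{q/2}$ with $q\ge1$, and let $(X,S)$ be strictly feasible with $\delta=\delta(X,S;\mu)\le\frac1{10q}$. Then (2.2) has a unique solution, the full step $(X_+,S_+)$ is strictly feasible, and $\delta(X_+,S_+;\mu)\le7q\delta^2$.*

*Proof* An affine change of $\psi$ does not alter the direction, so we take $\varphi(v)=(v^q-1)/q$. On $[1-\tau,1+\tau]$, we have $0.9\le\varphi'\le1.106$ and $|d|\le1.106\tau<0.9$. By Lemma 4.2, the direction exists and is unique. On $[1-\delta,1+\delta]$, we have $1-q\delta\le\varphi'\le e^{q\delta}\le1+1.06q\delta$. Therefore
$$|c_{ij}-1|\le1.06q\delta,\qquad|d_{ij}|\le1.106\delta,\qquad\|\varphi(V)-(V-I)\|_F\le1.06q\delta^2.$$

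Let $p=\|U\|_F=\|W\|_F$. By (2.2) and Lemma 2.1, the matrix $\varphi(V)+c\circ U+d\circ W$ is similar to a skew-symmetric matrix. The trace of its square is thus nonpositive, which means
$$\|\varphi(V)+c\circ U\|_F\le\|d\circ W\|_F\le1.106\,\delta p.$$
Hence $E=V-I+U$ satisfies $\|E\|_F\le q\delta(1.06\delta+2.17p)$. Since $p\le\delta+\|E\|_F$ and $q\delta\le0.1$, we obtain
$$p\le1.42\delta,\qquad\|E\|_F\le4.2q\delta^2,\qquad\|E\pm W\|_F\le1.84\delta<1.$$

The matrices $X_+$ and $S_+$ are congruent to $I+E-W$ and $I+E+W$, so they are positive definite. Furthermore, $X_+S_+/\mu-I$ is similar to $2E+(E-W)(E+W)$. The Euclidean norm of the vector of eigenvalues of a matrix is at most its Frobenius norm. Hence
$$\|V_+^2-I\|_F\le8.4q\delta^2+(1.84\delta)^2\le12q\delta^2\le0.12.$$
Thus $\lambda_{\min}(V_+)\ge0.9$ and $\|V_+-I\|_F\le12q\delta^2/1.9\le7q\delta^2$. □

**Theorem 5.5** *For $q\ge1$ and $0<\epsilon\le n\mu^0$, Algorithm 1 is well defined and stops after at most*
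$$\left\lceil20q\sqrt n\,\log\frac{1.21\,n\mu^0}{\epsilon}\right\rceil$$
*iterations.*

*Proof* Put $s=\sqrt{1-\theta}\ge0.97$, so that $1-s\le\theta/1.97$. If $\delta(X,S;\mu)\le\tau$, then Lemma 5.4 gives
$$\delta(X_+,S_+;(1-\theta)\mu)\le\frac{7q\tau^2+(1-s)\sqrt n}{s}\le\frac{0.07+0.026}{0.97\,q}<\tau.$$
So $\delta\le\tau$ at every iteration. After $k$ iterations,
$$\langle X,S\rangle=\mu\|V\|_F^2\le1.21\,n\mu^0e^{-k\theta},$$
and the bound follows. □

## 6 Conclusion

In LO, every transformation with positive derivative yields a Newton direction. For the SDO equation (1.1), a guarantee on a spectral interval in all orders is equivalent to the triangle condition (1.2), and also to uniqueness of weighted centers there. Order $n$ enforces this condition up to a factor $1+\Theta(1/\log^2n)$. In order at least three, the only transformation that works at every interior point is Darvay's square root, up to an affine change.

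The singular systems constructed here are worst-case examples, and we do not claim that the iterates of a particular algorithm reach them. We also do not claim that the factor $q$ in Theorem 5.5 is optimal. It remains open whether $(\beta_n-1)\log^2n$ has a limit, and what replaces (1.2) for cones of rank two, such as the circular and elliptic cones proposed for study in [18].
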